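# Two player shortest path network interdiction beyond series-parallel graphs: tight conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busam, Schäfer and Ruzika solve the two player shortest path network interdiction problem on two-terminal series-parallel graphs in time roughly quadratic in the largest arc length $L$ and in the budget $B$. We determine how far this extends. Fix the number $p\ge1$ of players and a bound $w\ge2$ on the pathwidth. Under the Strong Exponential Time Hypothesis, the problem can be solved in time $L^\alpha B^\beta$ times a polynomial in the input size if and only if $\alpha\ge pw-1$ and $\alpha+\beta\ge pw$. The lower bound holds on planar acyclic networks. For two players, it forces a cubic dependence on $L$ already on outerplanar networks with unit costs. For $p\ge2$ and planar acyclic networks of unbounded width, we show that no finite approximation factor is achievable in polynomial time with budget $(p-\varepsilon)B$, unless $\mathcal P=\mathcal{NP}$. Budget $pB$ suffices for a finite factor.

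## 1. Introduction

In shortest path network interdiction, an interdictor spends a budget on deleting arcs so that a player's distance from source to sink becomes as large as possible. In the $p$ player version ($p$-SPNI), each player has a separate length function, and one set of deleted arcs has to work against all of them.

The single player problem is $\mathcal{NP}$-hard, cf. Ball et al. (1989), and strongly so on planar networks, cf. Pan and Schild (2016). Khachiyan et al. (2008) prove constant-factor inapproximability, which Lee (2017) extends to every constant under the Unique Games Conjecture. Bounded width has mainly been studied for unit lengths, under the name length-bounded cut. Dvořák and Knop (2015) show W[1]-hardness for the parameter pathwidth, and Bentert et al. (2019) for pathwidth and maximum degree combined. Kolman (2017) uses vertex potentials to obtain an algorithm whose exponent is essentially the treewidth. These hardness results do not determine the optimal exponent.

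Less is known for several players. Busam et al. (2020) introduce (2-SPNI), prove it hard and intractable, and solve it on two-terminal series-parallel graphs in time $\mathcal O(mB^2n^2L^2\log(BnL))$. They name more general graph classes and (pseudo-)approximation as open directions. Croella et al. (2026) give integer programs for several source-sink pairs with a common length function. Two results outside interdiction are close to our approximation bound. Chimani et al. (2021) show that finding minimum cuts of largest overlap in two graphs is $\mathcal{NP}$-hard. Khodaverdian et al. (2016) show that connecting $p$ pairs, each in its own subgraph, is $\mathcal{NP}$-hard to approximate within $p-\varepsilon$.

**Our contribution.** We address both directions of Busam et al. with matching bounds. Section 2 fixes the notation.

Section 3 contains the lower bounds, which hold on planar acyclic networks. Under the Strong Exponential Time Hypothesis (SETH), a running time of $L^\alpha B^\beta$, up to polynomial factors, on pathwidth $w\ge2$ requires $\alpha\ge pw-1$ and $\alpha+\beta\ge pw$. Hence the running time of Busam et al. is unattainable already for pathwidth two, although such graphs are series-parallel in the undirected sense. To our knowledge, the bound is new even for one player. For unbounded width and $p\ge2$, we show that the smallest budget factor permitting any finite approximation in polynomial time is exactly $p$, unless $\mathcal P=\mathcal{NP}$.

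Section 4 gives an algorithm for pathwidth $w$ with running time $L^{pw-1}\min\{L,B\}$, up to polynomial factors. This matches the lower bound, whereas Kolman's formulation applied directly gives $L^{p(w+1)}$. We also obtain an approximation scheme whose exponent of $1/\varepsilon$ is optimal under SETH, and a dichotomy for minor-closed classes. Section 5 lists what remains open.

## 2. Preliminaries and problem formulation

Let $G=(V,A)$ be a directed network with $n$ vertices, $m$ arcs, source $s$ and sink $t$. Parallel arcs are allowed. We write $[k]=\{1,\dots,k\}$. Player $i\in[p]$ has lengths $l^i:A\to\mathbb N$, all bounded by $L\ge1$. Arcs have interdiction costs $c:A\to\mathbb N$, and $B\ge1$ is the budget. Planarity, pathwidth and treewidth refer to the underlying simple undirected graph.

A *strategy* is a set $\gamma\subseteq A$. It is *feasible* if $c(\gamma)\le B$, and $\Gamma$ denotes the set of feasible strategies. Let $f^i(\gamma)$ be the $s$-$t$-distance in $G-\gamma$ with respect to $l^i$, and let $f=(f^1,\dots,f^p)$. The componentwise order is denoted by $\geqq$.

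**Definition 2.1.** The problem ($p$-SPNI) asks for the *non-dominated points*, i.e., the maximal elements of $f(\Gamma)$. Its *decision version* asks whether some $\gamma\in\Gamma$ has $f(\gamma)\geqq y$ for a given target $y\in\mathbb N^p$. A *$(\rho,\lambda)$-approximation* is a set of strategies, each of cost at most $\lambda B$, that contains for every $\gamma\in\Gamma$ a member $\gamma'$ with $\rho f(\gamma')\geqq f(\gamma)$.

The numbers $p$ and $w$ are constants throughout. The notation $\mathcal O^*$ hides a polynomial in the binary encoding length, whose degree may depend on $p$ and $w$.

Distances are certified by potentials, cf. Israeli and Wood (2002) and Kolman (2017). A *potential* $\pi:V\to\mathbb Z^p$ *violates* the arc $a=(x,y)$ if $\pi^i(y)-\pi^i(x)>l^i(a)$ for some $i$. Let $\gamma_\pi$ be the set of violated arcs.

**Lemma 2.2.** *Every potential satisfies $f(\gamma_\pi)\geqq\pi(t)-\pi(s)$. Conversely, for every strategy $\gamma$ and every $U\in\mathbb N$, there is a potential $\pi:V\to\{0,\dots,U\}^p$ with $\gamma_\pi\subseteq\gamma$, $\pi(s)=0$ and $\pi^i(t)=\min\{f^i(\gamma),U\}$ for all $i$.*

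*Proof.* For the first claim, sum the potential differences along a path in $G-\gamma_\pi$. For the second, take the distances from $s$ in $G-\gamma$, truncated at $U$. ∎

SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $\mathcal O((2-\delta)^N)$. *Subset Sum* asks whether some of the given numbers $z_1,\dots,z_\nu\in[T]$ sum to $T$. Our reductions start from the following two results.

**Theorem 2.3** (Abboud et al., 2022). *Under SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum cannot be solved in time $\mathcal O(T^{1-\delta}2^{\delta'\nu})$.*

A *label cover* instance consists of a biregular bipartite graph $(W_1,W_2,E)$ and maps $\varphi_e:[r]\to[r]$ for $e\in E$. A labeling $\sigma:W_1\cup W_2\to[r]$ *satisfies* the edge $e=(u,v)\in W_1\times W_2$ if $\varphi_e(\sigma(u))=\sigma(v)$.

**Theorem 2.4** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there is an $r$ such that it is $\mathcal{NP}$-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most $\eta|E|$ edges.*

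## 3. Complexity

We begin with bounded pathwidth. The intractability instance of Busam et al. is a chain in which each link consists of a removable arc of length zero and a bundle of long arcs. We place $w$ such chains side by side and join them by rungs. The rungs force the interdictor to choose the same links in every chain, so that one choice has to satisfy $pw$ inequalities. Splitting numbers into digits and guessing the carries is a standard device, cf. Abboud et al. (2014).

**Lemma 3.1.** *Let $p\ge1$ and $w\ge2$. Given a Subset Sum instance and integers $1\le Q\le R$ with $QR^{pw-1}>T$, one can construct in polynomial time at most $\nu^{pw+1}$ instances of the decision version of ($p$-SPNI) with the following properties.*

1. *The Subset Sum instance has a solution if and only if one of them is a yes-instance.*
2. *The networks are planar and acyclic, have pathwidth at most $w$, and have $\mathcal O(\nu^2)$ arcs. For $w=2$, they are outerplanar.*
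3. *We have $L=\mathcal O(\nu R)$ and $B=\mathcal O(\nu^2Q)$, and the target is $(K,\dots,K)$ with $K=\mathcal O(\nu^2R)$. If $Q=1$, all costs are one.*

*Proof.* **Digits.** Let $D=pw-1$ and write
$$z_k=a_{k,0}+Q\sum_{e=1}^{D}R^{e-1}a_{k,e},\qquad 0\le a_{k,0}<Q,\quad 0\le a_{k,e}<R.$$
A *guess* consists of integers $q\in[\nu]$, $0\le\tau_0\le q(Q-1)$ and $0\le\tau_1,\dots,\tau_D\le q(R-1)$ with
$$\tau_0+Q\sum_{e=1}^DR^{e-1}\tau_e=T.$$
This equation determines $\tau_0$ modulo $Q$, and each further $\tau_e$ modulo $R$ once its predecessors are chosen. Hence there are at most $\nu^{pw+1}$ guesses, and they can be listed in polynomial time. We build one instance for each guess.

Add a check digit by setting
$$a_{k,pw}=a_{k,0}+\sum_{e=1}^D(R-a_{k,e}),\qquad \tau_{pw}=\tau_0+\sum_{e=1}^D(qR-\tau_e).$$
For $I\subseteq[\nu]$, let $a_e(I)=\sum_{k\in I}a_{k,e}$. If $|I|=q$, then
$$\sum_{e=1}^{pw}\bigl(a_e(I)-\tau_e\bigr)=a_0(I)-\tau_0.\tag{1}$$
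Let $S=pw\nu R$. All $a_{k,e}$ lie in $[0,pwR]$, and all $\tau_e$ and $a_e(I)$ lie in $[0,S]$.

**Network.** Set
$$H=3S,\qquad K=qH+S,\qquad C=\nu(Q-1)+1,\qquad B=wqC+\tau_0.$$
Every arc will cost at least $C$. Since $\tau_0<C$, a feasible strategy removes at most $wq$ arcs. A *protected* arc is a bundle of $wq+1$ parallel copies of cost $C$, so one copy always survives.

For $j\in[w]$, *lane* $j$ visits the vertices
$$s,\ y_{j,0},\ x_{j,1},\ y_{j,1},\ \dots,\ x_{j,\nu},\ y_{j,\nu},\ t.$$
Player $i$ in lane $j$ is responsible for the digit $e=(i-1)w+j$. The arcs and their lengths for player $i$ are as follows.

- The arc $(s,y_{j,0})$ is protected and has length $S-\tau_e$.
- From $y_{j,k-1}$ to $x_{j,k}$, there are a protected *long* arc of length $H+a_{k,e}$ and a single *short* arc of length $0$. The short arc costs $C+a_{k,0}$ if $j=1$, and $C$ otherwise.
- The arcs $(x_{j,k},y_{j,k})$ and $(y_{j,\nu},t)$ are protected and have length $0$.
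- For $j<w$ and $k\in[\nu]$, the *rungs* $(x_{j,k},x_{j+1,k})$ and $(y_{j+1,k},y_{j,k})$ are protected and have length $S$.

```
lane j      y(j,k-1)   ==>  x(j,k)   -->  y(j,k)
                              |             ^
                              v             |
lane j+1    y(j+1,k-1) ==>  x(j+1,k) -->  y(j+1,k)
```
*Figure 1: Item $k$ in two adjacent lanes. A double arrow stands for a short and a long arc.*

The underlying graph is contained in a grid with $w$ rows, with $s$ joined to the first column and $t$ to the last. It is planar, and outerplanar for $w=2$. Advancing from column to column, one lane at a time, gives a path decomposition with bags of size $w+1$. The rungs within a column all point the same way, so the network is acyclic. This proves Properties 2 and 3.

**From a subset to a strategy.** Let $I$ solve the Subset Sum instance. Take the guess with $q=|I|$ and $\tau_e=a_e(I)$ for $0\le e\le D$. By (1), also $\tau_{pw}=a_{pw}(I)$. Remove the short arcs of the items in $I$ from every lane. This costs exactly $B$.

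Let $\pi$ be the distance from $s$ measured along each lane. Then
$$\pi^i(x_{j,k})=\pi^i(y_{j,k})=H\,|I\cap[k]|+\bigl(S-\tau_e+a_e(I\cap[k])\bigr),$$
and every lane gives $\pi^i(t)=K$. The term in parentheses lies in $[0,S]$, so no rung is violated. No surviving lane arc is violated either. By Lemma 2.2, every player has distance at least $K$.

**From a strategy to a subset.** Let a feasible strategy reach the target, and let $I_j$ be the set of items whose short arc it removes in lane $j$. For player $i$, this lane has length
$$H|I_j|+S-\tau_e+a_e(I_j).\tag{2}$$
This is at most $H|I_j|+2S$ and at least $K$, so $|I_j|\ge q$. As at most $wq$ arcs are removed, $|I_j|=q$ for all $j$.

Suppose that $|I_j\cap[k]|<|I_{j'}\cap[k]|$ for adjacent lanes $j,j'$ and some $k$. Follow lane $j$ through item $k$, cross a rung, and finish along lane $j'$, using short arcs wherever possible. This path contains at most $q-1$ long arcs. Its length is at most
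$$2S+(q-1)(H+pwR)\le(q-1)H+3S<K,$$
a contradiction. Hence all $I_j$ equal one set $I$.

Now (2) gives $a_e(I)\ge\tau_e$ for every $e\in[pw]$, and the budget gives $a_0(I)\le\tau_0$. By (1), all these inequalities are equalities. Thus $\sum_{k\in I}z_k=T$. ∎

**Theorem 3.2.** *Assume SETH, and let $p\ge1$, $w\ge2$ and $\alpha,\beta\ge0$. The following statements hold on planar acyclic networks of pathwidth at most $w$, which may be taken outerplanar if $w=2$.*

1. *If $\alpha+\beta<pw$, the decision version of ($p$-SPNI) cannot be solved in time $\mathcal O^*(L^\alpha B^\beta)$.*
2. *If $\alpha<pw-1$, it cannot be solved in that time, even for unit costs.*
3. *No algorithm computes a $(1+\varepsilon,1)$-approximation for given $\varepsilon$ in time $\mathcal O^*(\varepsilon^{-\alpha})$ with $\alpha<pw$. For unit costs, the same holds with $\alpha<pw-1$.*

*Proof.* Apply Lemma 3.1. For the first claim, take $Q=R=\lfloor T^{1/(pw)}\rfloor+1$. For the second, take $Q=1$ and $R=\lfloor T^{1/(pw-1)}\rfloor+1$. In either case, the assumed algorithm solves Subset Sum in time $T^{1-\delta}(\nu+\log T)^{\mathcal O(1)}$ for some $\delta>0$, contradicting Theorem 2.3.

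For the third claim, use the same instances with $\varepsilon=1/K$. Since $K/(1+\varepsilon)>K-1$, the approximation contains a strategy that reaches the target whenever a feasible one exists. ∎

The construction also determines the exponent for length-bounded cut up to an additive constant. Kolman's formulation gives the upper bound $n^{k+\mathcal O(1)}$ for width $k$.

**Corollary 3.3.** *Assume SETH, and let $k\ge4$ and $\alpha<k-3$. The single player problem on simple undirected planar graphs of pathwidth at most $k$, with unit lengths and unit costs, cannot be solved in time $\mathcal O(n^\alpha)$.*

*Proof.* Take the instances from Theorem 3.2(2) with $p=1$ and $w=k-2$. Add $2$ to the length of every lane arc, add $4\nu+4$ to $K$, and forget the directions.

Both directions of the proof of Lemma 3.1 remain valid. The lane distances still differ along every surviving edge by at most its length in absolute value. The paths used in the converse direction all have exactly $2\nu+2$ lane arcs.

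Now subdivide every edge into edges of unit length. This increases the pathwidth by at most two: repeat a bag containing both ends of the edge, adding two consecutive subdivision vertices each time. The resulting simple graph has $\mathcal O(\nu^3T^{1/(k-3)})$ vertices, so Theorem 2.3 applies. ∎

We turn to unbounded width. A strategy $\gamma$ *delays* player $i$ if $f^i(\gamma)>0$. As in Khodaverdian et al. (2016), who build on the multi-prover system of Feige (1998), the players will share an arc exactly when their labels agree. The new task is to achieve this with cuts in a planar acyclic network. We repeat the constraints many times to make changes of labels negligible, an idea used by Lokshtanov et al. (2018).

**Theorem 3.4.** *Let $p\ge2$ and $0<\varepsilon<1$. On planar acyclic networks with lengths in $\{0,1\}$ and unit costs, it is $\mathcal{NP}$-hard to distinguish the following cases.*

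1. *Some feasible strategy delays all $p$ players.*
2. *For every $q\in[p]$, every strategy that delays $q$ players costs at least $(1-\varepsilon)qB$.*

*Proof.* **Tests.** Take a label cover instance from Theorem 2.4 with $\eta=\varepsilon/(2p^2)$. A *test* is a tuple of $p$ edges $e_i=(u_i,v)$, not necessarily distinct, with a common end $v\in W_2$. Its *answers* are the tuples $a\in[r]^p$ with
$$\varphi_{e_1}(a_1)=\dots=\varphi_{e_p}(a_p).$$
Let $M$ be the number of tests. A no-instance has the following property.

$(\ast)$ *For $i\ne j$ and any $\sigma,\sigma':W_1\to[r]$, at most $\eta M$ tests have an answer with $a_i=\sigma(u_i)$ and $a_j=\sigma'(u_j)$.*

To see this, label $W_1$ by $\sigma$, and label each $v\in W_2$ by $\varphi_e(\sigma'(u))$ for a uniformly random incident edge $e=(u,v)$. By regularity, the expected fraction of satisfied edges equals the fraction of tests with $\varphi_{e_i}(\sigma(u_i))=\varphi_{e_j}(\sigma'(u_j))$. This fraction is therefore at most $\eta$.

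**Network.** Let $h=(2r+1)|W_1|$. The vertices are arranged in columns with rows $-h,\dots,h$. A *layer* between consecutive columns contains a straight arc in every row and a diagonal arc between every two adjacent rows. Diagonals lead one row up in even layers and one row down in odd layers. The source has arcs to the first column, and the last column has arcs to the sink. This network is planar and acyclic.

Each player owns $h$ *tracks*, which are paths from the first column to the last. They are named $(u,k)$ with $u\in W_1$ and $0\le k\le2r$. In every column, they occupy $h$ consecutive rows, including row $0$. Their order is fixed, with $(u,k+1)$ directly above $(u,k)$.

In every layer, the tracks of one player either all go straight or all go diagonally, so they are vertex-disjoint. Tracks of different players may overlap. Within $2h$ layers, each player can independently bring any prescribed track to row $0$.

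From left to right, the layers form $N=\lceil2p|W_1|r/\varepsilon\rceil$ *rounds*. Each round has one *slot* per test. The slot of the test $((u_1,v),\dots,(u_p,v))$ has three parts.

- **Entry.** All tracks go straight for two layers. In the even one, the diagonals from $(u_i,2b-2)$ to $(u_i,2b-1)$, for $b\in[r]$, are *links* of player $i$.
- **Gates.** For each answer $a$ in turn, $2h$ layers bring track $(u_i,2a_i-1)$ of every player $i$ to row $0$. Then all tracks go straight for one layer. The straight arc in row $0$ of this layer is the *gate* of $a$.
- **Exit.** All tracks go straight for two layers. In the even one, the diagonals from $(u_i,2b-1)$ to $(u_i,2b)$, for $b\in[r]$, are links of player $i$.

For player $i$, length $0$ is given to that player's tracks and links, to the arcs from $s$ to the tracks $(u,0)$, and to the arcs from the tracks $(u,2r)$ to $t$. All other arcs have length $1$.

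Set $B=NM$, and replace every arc other than a gate by $pB+1$ parallel copies. All costs are one, and the construction has polynomial size.

**Yes-instances.** Let $\sigma$ satisfy all edges. In each slot, remove the gate of the answer $(\sigma(u_1),\dots,\sigma(u_p))$. This costs $B$.

A path of length zero for player $i$ must run through the tracks $(u,0),\dots,(u,2r)$ for some $u$. It enters track $(u,2\sigma(u)-1)$ at the entry of a slot with $u_i=u$, and cannot leave before the exit of that slot. In between, it meets the removed gate. Hence every player is delayed.

**No-instances.** Let $\gamma$ delay $q$ players. We may assume $|\gamma|\le pB$, since otherwise the bound is immediate. Then every bundle retains a copy.

For player $i$ and $u\in W_1$, call a label $b$ *open* in a round if that round has a slot with $u_i=u$ in which no gate with $a_i=b$ is removed. In such a slot, the player can pass from track $(u,2b-2)$ to track $(u,2b)$ at length zero.

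Suppose all labels of $u$ are open in $r$ different rounds. Using label $b$ in the $b$-th of these rounds gives an $s$-$t$-path of length zero. For a delayed player, this is impossible. Therefore, in at least $N-p|W_1|r\ge(1-\varepsilon/2)N$ rounds, every delayed player $i$ has, for every $u$, a label $\sigma_i(u)$ that is not open.

Fix such a round. In each of its slots and for each delayed player $i$, some gate with $a_i=\sigma_i(u_i)$ is removed. By $(\ast)$, these $q$ gates are pairwise distinct in all but $p^2\eta M=\varepsilon M/2$ slots. Consequently,
$$|\gamma|\ge q(1-\varepsilon/2)^2NM\ge(1-\varepsilon)qB.\qquad∎$$

**Corollary 3.5.** *Let $p\ge2$ and fix $1\le\lambda<p$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm computes a $(\rho,\lambda)$-approximation with finite $\rho$ on the networks of Theorem 3.4, even if $\rho$ may depend on the instance. An $(n,p)$-approximation can be computed in polynomial time on all networks.*

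*Proof.* Choose $\varepsilon$ with $(1-\varepsilon)p>\lambda$. The approximation contains a strategy that delays all players in the first case of Theorem 3.4, but not in the second.

For the algorithm, let $\theta_i$ be the largest value in $l^i(A)\cup\{\infty\}$ such that the subnetwork of arcs with $l^i(a)<\theta_i$ has an $s$-$t$-cut of cost at most $B$. The union $\gamma'$ of these $p$ cuts costs at most $pB$ and has $f^i(\gamma')\ge\theta_i$. If $\theta_i$ is finite, then by maximality every $\gamma\in\Gamma$ leaves an $s$-$t$-path whose arcs have $l^i(a)\le\theta_i$. Thus $f^i(\gamma)\le n\theta_i$. ∎

For one player, the same algorithm stays within the budget. The loss of every finite factor is therefore caused by the second player.

## 4. Solution method for graphs of bounded pathwidth

Let $G$ have pathwidth at most $w\ge2$, and let $U\ge1$ be an integer. We compute a *$U$-cover*, i.e., a set of feasible strategies that contains for every $\gamma\in\Gamma$ a member $\gamma'$ with
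$$f^i(\gamma')\ge\min\{f^i(\gamma),U\}\quad\text{for all }i.$$
By Lemma 2.2, it suffices to search over potentials. To reach the exponent of Theorem 3.2, we avoid enumerating the potentials of a full bag.

**Steps.** A path decomposition of width $w$ can be found in linear time, cf. Bodlaender (1996). We may assume $n>w$. Order the vertices $v_1,\dots,v_n$ by first appearance, and let $X_w=\{v_1,\dots,v_w\}$. For $k>w$, set
$$Y_k=X_{k-1}\cup\{v_k\},\qquad X_k=Y_k\setminus\{u_k\},$$
where $u_k\in Y_k$ has no neighbor among $v_{k+1},\dots,v_n$. Such a vertex exists. Indeed, for $k<n$, all vertices of $Y_k$ with such a neighbor lie in the first bag containing $v_{k+1}$, so there are at most $w$ of them. Step $k$ is a *leaf step* if $u_k=v_k$, and an *exchange step* otherwise.

**Terms.** Call two vertices *close* if they lie in a common set $X_k$, or in the set $Y_k$ of a leaf step. Since $w\ge2$, consecutive sets $X_k$ intersect. Hence there is a sequence of distinct vertices from $s$ to $t$ in which consecutive vertices $x,y$ are close. The corresponding *gain terms* $\pi(y)-\pi(x)$ sum to $\pi(t)-\pi(s)$. Likewise, $c(\gamma_\pi)$ is a sum of *cost terms*, one per arc.

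Every term depends only on the difference of the potentials at two vertices. Assign it to step $k$ if the later of them is $v_k$, or to an initial step $w$ if both lie in $X_w$. For $k>w$, both vertices then lie in $Y_k$. In an exchange step, $u_k$ and $v_k$ are not close. Thus every term of that step either has both vertices in $X_k$ or is the cost term of an arc between $u_k$ and $v_k$.

**Labels.** A potential on $\{v_1,\dots,v_k\}$ is *admissible* if its values at close vertices differ by at most $U$ in every coordinate. Its *label* is the triple $(d,g,b)$, where

- $d$ is its restriction to $X_k$ modulo translation,
- $g\in[-nU,nU]^p$ is the sum of the gain terms up to step $k$,
- $b$ is the sum of the cost terms up to step $k$.

To *prune* a set of labels, first discard those with $b>B$. If $B\ge U$, keep the smallest $b$ for each $(d,g)$. If $B<U$, keep the largest $g^1$ for each $(d,g^2,\dots,g^p,b)$. We call the optimized entry the *value* and the other entries of $(g,b)$ the *key*.

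The set $\mathcal L_w$ consists of the pruned labels of all admissible potentials on $X_w$. We obtain $\mathcal L_k$ from $\mathcal L_{k-1}$ by choosing $\pi(v_k)$, adding the terms of step $k$, and pruning. In an exchange step, all admissible choices of $\pi(v_k)$ are allowed.

In a leaf step, fewer choices suffice. For fixed $d$, the admissible choices form a box, and each arc at $v_k$ contributes one threshold per coordinate. So the box splits into at most $(m+1)^p$ boxes on which the added cost is constant. The $i$-th coordinate of the added gain is an affine function of $\pi^i(v_k)$ alone. Each box therefore has a corner that maximizes all gains at once, and we use only these corners.

Finally, we prune $\mathcal L_n$ once more, ignoring $d$. For each remaining label, we recover a potential $\pi$ by backtracking and output $\gamma_\pi$.

**Theorem 4.1.** *The algorithm outputs a $U$-cover.*

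*Proof.* Every stored label belongs to an admissible potential. We claim that, conversely, for every admissible potential on $\{v_1,\dots,v_k\}$ with label $(d,g,b)$ and $b\le B$, the set $\mathcal L_k$ contains a label $(d,g',b')$ with $g'\geqq g$ and $b'\le b$.

This holds for $k=w$. The admissible choices in step $k$, and the terms they add, depend on the earlier potentials only through their restriction to $X_{k-1}$ modulo translation. Hence any extension of a label can also be applied to a stored label that dominates it. Passing to the best corner and pruning both preserve domination. The claim follows by induction.

For $k=n$, we have $g=\pi(t)-\pi(s)$ and $b=c(\gamma_\pi)$, so all output strategies are feasible. For $\gamma\in\Gamma$, the potential from Lemma 2.2 is admissible and has $b\le B$. The claim and the first part of that lemma yield the required $\gamma'$. ∎

**Theorem 4.2.** *The algorithm can be implemented in time $\mathcal O^*(U^{pw-1}\min\{U,B\})$.*

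*Proof.* There are $\mathcal O(U^{p(w-1)})$ choices of $d$ and $\mathcal O^*(U^{p-1}\min\{U,B\})$ keys. The table of values thus has the claimed size. Initialization, leaf steps and backtracking take polynomial time per entry.

Consider an exchange step with $u=u_k$ and $v=v_k$. Normalize the potential to zero at some vertex of $X_{k-1}\cap X_k$, and let $y$ be its restriction to this intersection. The old and new restrictions are $(y,\pi(u))$ and $(y,\pi(v))$, where $\pi(u),\pi(v)\in[-U,U]^p$.

The cost of the arcs between $u$ and $v$ depends only on $\pi(v)-\pi(u)$. It is constant on each of at most $(m+1)^p$ boxes $Z$ that partition $\mathbb Z^p$. All other terms of the step, and the admissibility of $\pi(v)$, depend only on $(y,\pi(v))$.

Fix $Z$, $y$ and the old key. For every $\pi(v)$, we then need only the best stored value over
$$\pi(u)\in\pi(v)-Z.$$
This is a sliding-window optimum in a $p$-dimensional array, with missing labels treated as infinitely bad. It is computed by $p$ successive one-dimensional passes, each in linear time using a monotone queue. Afterwards, we discard inadmissible choices, add the terms of the step, and prune. Over all $Z$, $y$ and keys, the work is polynomial per table entry. ∎

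**Corollary 4.3.** *Let $p\ge1$ and $w\ge2$, and consider networks of pathwidth at most $w$.*

1. *The problem ($p$-SPNI) can be solved in time $\mathcal O^*(L^{pw-1}\min\{L,B\})$. Under SETH, time $\mathcal O^*(L^\alpha B^\beta)$ with $\alpha,\beta\ge0$ is achievable if and only if $\alpha\ge pw-1$ and $\alpha+\beta\ge pw$.*
2. *For $0<\varepsilon\le1$, a $(1+\varepsilon,1)$-approximation can be computed in time $\mathcal O^*(\varepsilon^{-pw})$, and in time $\mathcal O^*(\varepsilon^{-(pw-1)})$ for unit costs. Under SETH, both exponents are optimal.*

*Proof.* For the first claim, take $U=nL$, which exceeds every finite distance. The $U$-cover then attains every non-dominated point. It has $\mathcal O^*(U^{p-1}\min\{U,B\})$ members, so they can be evaluated and compared pairwise within the time bound. The conditions on $\alpha$ and $\beta$ imply $L^{pw-1}\min\{L,B\}\le L^\alpha B^\beta$. They are necessary by Theorem 3.2.

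For the second claim, a feasible $s$-$t$-cut dominates all strategies, so assume there is none. For each of the polynomially many vectors $(\kappa_1,\dots,\kappa_p)$ of powers of two in $[nL]$, set $\Delta_i=\varepsilon\kappa_i/(2n)$. Compute a $U$-cover for the lengths $\lfloor l^i/\Delta_i\rfloor$ with $U=\lceil4n/\varepsilon\rceil$, and output the union of these covers.

Given $\gamma\in\Gamma$, choose $\kappa_i\le f^i(\gamma)<2\kappa_i$ whenever $f^i(\gamma)>0$. The rounded distance of player $i$ lies between $f^i(\gamma)/\Delta_i-n$ and $U$. Hence some output $\gamma'$ satisfies, for all these $i$,
$$f^i(\gamma')\ge f^i(\gamma)-n\Delta_i\ge(1-\varepsilon/2)f^i(\gamma)\ge\frac{f^i(\gamma)}{1+\varepsilon}.$$
The running times follow from Theorem 4.2, since we may assume $B\le m$ for unit costs. Optimality is Theorem 3.2(3). ∎

For treewidth $w$, Kolman's formulation carries over directly. By Lemma 2.2, a $U$-cover is obtained by minimizing $c(\gamma_\pi)$ for every value of $\pi(t)$, subject to $\pi(s)=0$, and keeping the feasible solutions. The objective is a sum of two-variable terms over the domain $\{0,\dots,U\}^p$. The standard dynamic program, rooted at a bag containing $t$, takes time $\mathcal O^*(U^{p(w+1)})$.

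**Corollary 4.4.** *Let $p\ge2$, and restrict ($p$-SPNI) to networks whose underlying graphs lie in a fixed minor-closed class. If the class omits some planar graph, the problem has a pseudopolynomial algorithm and a fully polynomial approximation scheme. Otherwise, unless $\mathcal P=\mathcal{NP}$, it has no pseudopolynomial algorithm and no polynomial time $(\rho,\lambda)$-approximation with finite $\rho$ and constant $\lambda<p$.*

*Proof.* In the first case, the class has bounded treewidth, cf. Robertson and Seymour (1986). Use the preceding dynamic program in the proof of Corollary 4.3. In the second case, apply Theorem 3.4, whose numbers are polynomially bounded, and Corollary 3.5. ∎

## 5. Conclusion

Under SETH, we determined the optimal pseudopolynomial running time of ($p$-SPNI) for every fixed pathwidth $w\ge2$, together with the optimal exponent of $1/\varepsilon$ in an approximation scheme. For $p\ge2$ and planar acyclic networks of unbounded width, any finite approximation in polynomial time requires budget factor $p$, unless $\mathcal P=\mathcal{NP}$.

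Two questions remain. For treewidth $w\ge2$ and arbitrary costs, our results place the exponent of $L$ between $pw$ (under SETH) and $p(w+1)$, and we do not know its exact value. With budget $pB$, we obtain the factor $n$, and we have not determined the best factor on planar networks.
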